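# On the Choice of Covariates for Partial Identification of the Pure Direct Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the exposure affects confounders of the mediator and outcome, the pure (natural) direct effect can be bounded by solving a transport problem within strata of the unaffected covariates. We determine which covariates these bounds should use. The setting is a structural equation model with independent errors, finitely valued variables and positive probabilities. Its graph is known, contains the edges from exposure to mediator and from mediator to outcome, and may have arbitrary hidden variables.

We give a necessary and sufficient graphical criterion for the bounds to hold in every stratum. If the unaffected covariates are fixed and some valid choice of affected covariates exists, then one explicit choice gives an interval contained in all the others, for every distribution. When both kinds are chosen among the ancestors of the outcome, a polynomial-time test decides whether a narrowest set exists. Whenever any such set is valid, a single linear program gives valid bounds inside those of all of them. Without the restriction to ancestors, deciding whether a narrowest set exists is coNP-hard.

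## 1. INTRODUCTION

Mediation analysis asks how much of an exposure's effect passes through a given intermediate variable. The pure direct effect and the natural indirect effect answer this question by splitting the total effect in two (Robins and Greenland, 1992; Pearl, 2001). Neither is generally identified when the exposure affects a common cause of the mediator and outcome, known as a recanting witness (Avin et al., 2005).

Miles et al. (2015) proposed two kinds of bounds for this situation. The first extends those of Robins and Richardson (2010) and Tchetgen Tchetgen and Phiri (2014), and uses no cross-world independence. The second assumes independent errors and optimizes over the unknown joint distribution of the confounder's two counterfactual values. Levis and Bonvini (2026) extended the second kind to general confounders by optimal transport and developed efficient estimators. We call these the transport bounds.

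Both papers start from a given list of covariates, which the investigator must supply. Levis and Bonvini argue that there will typically be many exposure-induced confounders. Miles et al. note that even for pre-exposure covariates, the usual argument that stratification tightens bounds does not apply to the transport bounds. It is therefore unclear which lists give correct bounds, and which correct list is best.

For point identification these questions have well-developed answers. There are complete criteria for valid adjustment (Shpitser et al., 2010; Shpitser and VanderWeele, 2011). There is also a theory of the set that minimizes asymptotic variance (Rotnitzky and Smucler, 2020; Henckel et al., 2022), including graphs with hidden variables, where that set need not exist (Runge, 2021; Smucler et al., 2022). In that theory all valid sets identify the same number. Under partial identification they give different intervals, so the cost of a poor choice persists at every sample size.

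We develop the corresponding theory for the transport bounds, under the model stated in Section 2. Its recommendations differ from the familiar ones. Controlling all confounding is not enough for validity, and adjusting for one more predictor of the outcome can widen a valid interval from nearly a point to nearly the whole range of the outcome.

Our optimality statements compare transport bounds with one another. Sharp bounds for a whole graph are in principle available by polynomial programming (Zhang et al., 2022; Duarte et al., 2024) and may be narrower. We do not treat estimation.

## 2. PRELIMINARIES

Let $G$ be a directed acyclic graph containing a measured exposure $A\in\{a,a^*\}$, mediator $M$ and real outcome $Y$, with edges $A\to M\to Y$. Any other vertex may be hidden, and $A$ need not be randomized. A *model* is a nonparametric structural equation model with independent errors for $G$, in which every variable has finitely many values and every conditional probability of a vertex given its parents is positive. The numbers of values are unrestricted. These assumptions apply to all our results.

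The pure direct effect is $\gamma_0-E\{Y(a^*)\}$ and the natural indirect effect is $E\{Y(a)\}-\gamma_0$, where
$$\gamma_0=E[Y\{a,M(a^*)\}].$$

Every vertex counts as its own ancestor and descendant. A vertex is *affected* if it is a descendant of $A$ other than $A$. A *covariate* is a measured vertex, other than $A$, that is not a descendant of $M$. We write a set of covariates as $Z=C\cup R$, with unaffected part $C$ and affected part $R$. Define the vectors
$$\pi_Z(z)=\{\mathrm{pr}(M=m\mid z,a^*)\}_m,\qquad \mu_Z(z)=\{E(Y\mid m,z,a)\}_m .$$
The transport bounds in stratum $c$ are the endpoints of
$$I_c(Z)=\Big\{\sum_{r^*,r}q(r^*,r)\,\pi_Z(c,r^*)^T\mu_Z(c,r)\Big\},$$
where $q$ ranges over all couplings of $\mathrm{pr}(r^*\mid a^*,c)$ and $\mathrm{pr}(r\mid a,c)$. The overall interval is $I(Z)=\sum_c\mathrm{pr}(c)I_c(Z)$. When $R$ is empty it reduces to the mediation formula.

We call $Z$ *valid* if, in every model and every stratum,
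$$\gamma_0(c)\equiv E[Y\{a,M(a^*)\}\mid C=c]\in I_c(Z).$$
This implies $\gamma_0\in I(Z)$. A valid set $Z$ is *narrowest* in a class if $I(Z)\subseteq I(Z')$ for every valid $Z'$ in the class and every model.

Let $G^\circ$ be $G$ with the edges out of $A$ and out of $M$ removed. Parents, ancestors and $d$-separation refer to $G^\circ$ unless we say otherwise. We use the following notation.

- $D_M$ and $D_Y$ are the sets of affected ancestors of $M$ and of $Y$. Their intersection is the set of recanting witnesses. The sets $D_M^+$ and $D_Y^+$ are obtained by adding all parents of their members.
- $V_C$ is the set of ancestors of $\{A,M,Y\}\cup C$. The *family* of a vertex consists of it and its parents. The moral graph $\mathcal U_C$ joins two vertices when both lie in the family of some vertex of $V_C$.
- $\Gamma_M(Z)$ and $\Gamma_Y(Z)$ are the connected components of $M$ and of $Y$ after $Z$ is deleted from $\mathcal U_C$. Their sets of neighbors in $Z$ are $\partial_M(Z)$ and $\partial_Y(Z)$.
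- $O$ is the set of covariates that are ancestors of $Y$ in $G$, and $C_O$ is its unaffected part. All subsets of $O$ have the same moral graph, $\mathcal U=\mathcal U_\emptyset$.

## 3. NEW COVARIATE SELECTION RESULTS

We first characterize the valid sets. All proofs are in the Appendix.

**Theorem 1.** *A set of covariates $Z=C\cup R$ is valid if and only if*

*(i) $C$ $d$-separates $A$ from $\{M,Y\}$;*

*(ii) $Z\cup\{A\}$ $d$-separates $M$ from $Y$; and*

*(iii) $\Gamma_M(Z)\cap D_Y^+=\emptyset$ and $\Gamma_Y(Z)\cap D_M^+=\emptyset$.*

*If $A$ has no parents and $Z\subseteq O$, these conditions are also necessary for $\gamma_0\in I(Z)$ to hold in every model.*

Conditions (i) and (ii) are the usual requirements of no confounding, and they imply (iii) when $R$ is empty. Condition (iii) is the new requirement. It separates the mediator from the affected causes of the outcome and their parents, and it does the same for the outcome with respect to the mediator.

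**Corollary 1.** *A valid set exists if and only if $O$ is valid.*

Next we fix $C$ and choose $R$. Say that a vertex $v$ *reaches* a set $S$ *past* a set $E$ if some path from $v$ to $S$, possibly of length zero, has no vertex in $E$ after $v$. Let $E_C$ consist of $C$ and all affected covariates. Define
$$R_C=\{\text{affected covariates in }V_C\text{ that reach both }D_M^+\text{ and }D_Y^+\text{ past }E_C\text{ in }\mathcal U_C\}.$$

**Theorem 2.** *Suppose that some valid set has unaffected part $C$.*

*(a) The set $C\cup R_C$ is valid. For every valid $Z$ with unaffected part $C$, every model and every $c$,*
$$I_c(C\cup R_C)\subseteq I_c(Z).$$

*(b) Suppose that $C$ itself is not valid, and let $Z,Z'\subseteq V_C$ be valid sets with unaffected part $C$. Then $I(Z)\subseteq I(Z')$ in every model if and only if*
$$\Gamma_M(Z')\subseteq\Gamma_M(Z)\quad\text{and}\quad\Gamma_Y(Z')\subseteq\Gamma_Y(Z).\tag{1}$$
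*If (1) fails, there are models with $Y\in\{0,1\}$ in which $I(Z)$ is arbitrarily close to $[0,1]$ while $I(Z')$ is arbitrarily close to $\{1/2\}$.*

Thus the best affected covariates lie as far from the mediator and outcome as validity allows. Smucler et al. (2022) also order separators in a moral graph, but for variance the preferred separator is the one nearest the outcome.

**Corollary 2.** *If $G$ has no hidden variables and $C=C_O$, then $R_C$ is the set of recanting witnesses.*

The choice of $C$ involves two opposing effects. An unaffected covariate can restrict the couplings by predicting $R$. It can also let the coupling adapt to variation in the regressions.

Suppose that $O$ is valid. Delete from $\mathcal U$ the vertices that reach $D_Y^+\cup\{A\}$ past $O$, and let $\Gamma_M^\circ$ be the remaining component of $M$. Define $\Gamma_Y^\circ$ by exchanging $M$ and $Y$, and put
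$$Z^\circ=O\setminus(\Gamma_M^\circ\cup\Gamma_Y^\circ),\qquad C^\circ=Z^\circ\cap C_O .$$
If $C_O$ is valid, it identifies $\gamma_0$ and is narrowest. The next result settles the remaining case.

**Theorem 3.** *Suppose that $O$ is valid and $C_O$ is not. There is a narrowest set among the subsets of $O$ if and only if*

*(a) $Z^\circ$ is valid; and*

*(b) $C^\circ$ $d$-separates $C_O\setminus C^\circ$ from the affected vertices of $\partial_M(Z^\circ)\cup\partial_Y(Z^\circ)$.*

*In that case $Z^\circ$ is narrowest among the subsets of $O$.*

The sets and conditions in Theorems 1–3 require only moralization and graph search, so they can be computed in polynomial time.

When no set is narrowest, one could intersect the intervals of all valid subsets of $O$. A single program does at least as well. In the subgraph of $G^\circ$ on $V_\emptyset$, keep only the edges out of vertices not in $O$, and call the connected components *districts*. Adapting the terminology of Shpitser (2013), call a district *recanting* if it meets both $D_M$ and $D_Y$. Let $T$ be the set of vertices of $O$ that belong to a recanting district or are parents of a member of one.

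Write $c$, $l$ and $n$ for values of $C_O$, $O\cap D_M$ and $O\cap D_Y$. A measured witness has one coordinate in $l$ and another in $n$. Put
$$q_0(c,l,n)=\mathrm{pr}(c)\,\mathrm{pr}(l\mid a^*,c)\,\mathrm{pr}(n\mid a,c).$$
A function $\rho(c,l,n)\ge0$ is *admissible* if $q_0\rho$ has the same $(c,l)$ and $(c,n)$ margins as $q_0$. When $O$ is valid, $\pi_O$ depends only on $(c,l)$ and $\mu_O$ only on $(c,n)$, by Lemma 2 below. Define
$$I^\dagger=\Big\{\sum_{c,l,n}q_0\,\rho\;\pi_O^T\mu_O:\ \rho\text{ is admissible and depends only on the coordinates of }T\Big\}.$$
Its endpoints are the minimum and maximum of a linear program, whose size is governed by the probability tables.

**Theorem 4.** *Suppose that $O$ is valid. In every model,*
$$\gamma_0\in I^\dagger\subseteq I(Z)\qquad\text{for every valid }Z\subseteq O .$$
*If each recanting district is a single covariate, as happens when there are no hidden variables, the inclusion holds for every valid set. If, in addition, there is only one recanting district, then $I^\dagger$ is sharp given $G$ and the observed distribution.*

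Miles et al. (2015) suggest two ways to handle pre-exposure confounders: averaging the conditional bounds, or averaging the inputs to the program. Take their graph with one witness $R$ and add a measured common cause $C$ of $M$ and $Y$. Then $I^\dagger$ is their first interval if $C\to R$ is present and their second if it is absent.

Covariates outside $O$ can help when they are proxies for hidden variables. The last result shows that, unless P = NP, no polynomial-time criterion extends Theorem 3 to them.

**Theorem 5.** *Given $G$ and its measured vertices, it is coNP-hard to decide whether there is a narrowest set among all sets of covariates. This holds even when $A$ is randomized and only one covariate is affected.*

## 4. APPLICATION TO GRAPHS FOR TREATMENT ADHERENCE

We illustrate the results with hypothetical versions of the problem studied by Miles et al. (2015). Let $A$ be a randomized antiretroviral regimen, $M$ adherence and $Y$ a virologic outcome. Toxicity $R$ is a witness, with edges $A\to R$, $R\to M$ and $R\to Y$.

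Suppose first that an early laboratory marker $S$ is also recorded, with $A\to S\to Y$. Both $\{R\}$ and $\{R,S\}$ are valid, and Theorem 2 selects $\{R\}$. To see what is at stake, let $R$ and $S$ be independent uniform signs in each arm, let $M\in\{0,1\}$, and take
$$\mathrm{pr}(M=1\mid r,a^*)=0.5+0.3r,\qquad \mathrm{pr}(M=1\mid r,a)=0.75+0.15r,$$
$$E(Y\mid m,r,s,a)=0.3+m(0.2+0.05r+0.25s).$$
Then $E\{Y(a)\}=0.4575$, and the bounds are as follows.

| Covariates | $\gamma_0$ | Natural indirect effect |
|---|---|---|
| $\{R\}$ | $[0.385,\ 0.415]$ | $[0.0425,\ 0.0725]$ |
| $\{R,S\}$ | $[0.325,\ 0.475]$ | $[-0.0175,\ 0.1325]$ |

Including the marker multiplies the width by five and loses the sign of the effect. The larger program allows $S(a)$ to depend on $R(a^*)$, which the graph rules out. The gain therefore rests on the graph: with a hidden common cause of $R$ and $S$, only the larger set is valid.

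Suppose next that toxicity is hidden, but acts on adherence only through a recorded symptom $S_1$ and on the outcome only through a recorded marker $S_2$. Either covariate alone controls confounding of the mediator, yet neither alone is valid. The pair $\{S_1,S_2\}$ is valid, although the witness is unmeasured.

Now return to measured toxicity and add a measured, unaffected path $M\leftarrow X_1\to X_2\to Y$. Both $\{X_1,R\}$ and $\{X_2,R\}$ are valid, but $Z^\circ=\{R\}$ is not. No set is narrowest, even though nothing is hidden. Theorem 4 still gives an interval inside those of all valid sets, and here it is sharp.

Finally, suppose that a hidden variable points to both toxicity and the outcome, as Miles et al. consider likely. That variable lies in $\Gamma_Y(Z)\cap D_M^+$ for every $Z$. No set is then valid for the transport bounds, while their first kind of bounds remains available.

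## APPENDIX

### Proofs of theorems

We use two standard facts. Under an intervention setting $A$ and $M$, the counterfactual variables, with $A$ and $M$ at their natural values, factorize along $G^\circ$ (Richardson and Robins, 2013). Also, $S$ $d$-separates two sets exactly when it separates them in the moral graph of the ancestors of all three sets (Lauritzen et al., 1990).

Every affected vertex of $V_C$ has a directed path to $M$ or $Y$ through affected vertices. Hence (i) says that $C$ separates $A$ from all affected vertices in $\mathcal U_C$. In that case the observed and counterfactual laws of the affected covariates in $V_C$ agree in each arm, given $C$.

The first lemma is the garbling argument of Blackwell (1953).

**Lemma 1.** *Let $Z$ and $Z'$ have the same unaffected part. If $\pi_Z=E(\pi_{Z'}\mid Z,a^*)$ and $\mu_Z=E(\mu_{Z'}\mid Z,a)$, then $I_c(Z)\subseteq I_c(Z')$.*

*Proof.* Draw $(r^*,r)$ from a coupling for $Z$. Then draw two values of $R'$ independently, from $\mathrm{pr}(\cdot\mid c,r^*,a^*)$ and $\mathrm{pr}(\cdot\mid c,r,a)$. This is a coupling for $Z'$ with the same objective value. ∎

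Let $B$ be the set of unaffected vertices of $V_C$. For fixed $m$, independence of the errors shows that the joint law of $B$, $D_M(a^*)$ and $D_Y(a,m)$ is
$$\prod_{v\in B}p_v\ \prod_{v\in D_M\setminus D_Y}p_v^{*}\ \prod_{v\in D_Y\setminus D_M}p_v\ \prod_{v\in D_M\cap D_Y}q_v .\tag{2}$$
Here $p_v^*$ and $p_v$ are the conditional probabilities of $v$ given its parents under $a^*$ and under $(a,m)$. The factor $q_v$ is the joint law of both copies of $v$ given both copies of its parents.

**Lemma 2.** *Let $Z\subseteq V_C$ satisfy (i) and (iii). Then (ii) holds. Moreover, $\partial_M(Z)\subseteq C\cup D_M$, and $\pi_Z$ is a function of $\partial_M(Z)$. It is the conditional law of $M(a^*)$ given all variables outside $\Gamma_M(Z)$, both under (2) and for $V_C$ under exposure $a^*$. The corresponding statements hold for $\mu_Z$ and the conditional mean of $Y(a,m)$. Finally,*
$$\gamma_0(c)=E\big[\pi_Z\{Z(a^*)\}^T\mu_Z\{Z(a)\}\mid C=c\big]\in I_c(Z).\tag{3}$$

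*Proof.* By (iii), $\Gamma_M$ and $\Gamma_Y$ are different components, which gives (ii). By (i), neither contains $A$.

A family that meets $\Gamma_M$ is contained in $\Gamma_M\cup\partial_M$. By (iii) it is the family of a vertex outside $D_Y$, so it lies in $B\cup D_M$. Thus the factors involving $\Gamma_M$ are the same in (2) as under exposure $a^*$. In both laws, their normalized product is the conditional law of $\Gamma_M$ given everything else, and it depends only on $\partial_M\subseteq Z$. By consistency its $M$-margin is $\pi_Z$. The argument for $\mu_Z$ is the same, since $A,M\notin\Gamma_Y$.

Now $\gamma_0(c)=\sum_mE[1\{M(a^*)=m\}Y(a,m)\mid c]$. Average first over $\Gamma_M$ and then over $\Gamma_Y$ to obtain the equality in (3). By (i), the law of $\{R(a^*),R(a)\}$ given $c$ has the required margins. ∎

**Constructing counterexamples.** The colliders of a walk in $G^\circ$ cut it into collider-free pieces, numbered $0,\dots,k$. Generate an independent uniform sign $b_i$ at the source of piece $i$ and copy it along that piece. Let the $i$th collider compute the *link* $e_i=b_{i-1}b_i$. Then $b_0$ is independent of the vector of links, and $b_0b_k=\prod_ie_i$.

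To *send* a quantity is to copy it along a directed path. Each occurrence on the walk and each copy uses a separate coordinate of its vertex, so overlapping paths cause no conflict. Unused vertices are constant. The vertices $A$, $M$ and $Y$ only read what arrives, and their equations are specified separately.

A path in $\mathcal U_C$ becomes a walk when a common child is inserted at each step that is not an edge of $G^\circ$. All noncolliders of this walk belong to the original path.

In a *matching model*, $A$ is a fair coin, $M(a)$ is an independent uniform sign, $M(a^*)=f$, and $Y(a,m)=1\{m=g\}$. Here $f$ and $g$ are signs available at $M$ and at $Y$. The definition of $I_c$ gives two rules.

- If $f$ is a function of $Z(a^*)$, $g$ is a function of $Z(a)$, and each is uniform given $C$, then $I_c(Z)=[0,1]$.
- If $f$ is uniform given $Z(a^*)$, or $g$ is uniform given $Z(a)$, then $I_c(Z)=\{1/2\}$. The same holds if one sign is a function of $C$ and the other is uniform given $C$.

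Our constructions use deterministic equations, but always give positive conditional probability to both exposures, and to every mediator value under $a$. Replace each equation, independently with probability $\varepsilon$, by a uniform draw. This gives a positive model. In each stratum of positive limiting probability, $\gamma_0(c)$ and the conditional laws of the bounded vectors $\pi_Z$ and $\mu_Z$ converge as $\varepsilon\to0$. So do the interval endpoints, and strict violations therefore persist.

**Proof of Theorem 1.** Suppose that (i)–(iii) hold, and let $Z_0=Z\cap V_C$. Lemma 2 shows that $Z_0$ is valid and satisfies (ii). By (ii), the entries of $\mu_Z$ are $E\{Y(a,m)\mid Z,A=a\}$, and likewise for $Z_0$. The tower property and Lemma 1 give
$$I_c(Z_0)\subseteq I_c(Z),\tag{4}$$
so $Z$ is valid. We prove necessity one condition at a time.

*Failure of (i).* Take a path from $A$ to $M$ or $Y$ that is $d$-connecting given $C$, and send its links to $C$. Let $A=a$ with probability $(2+b_0)/4$. Then $E(b_k\mid c)=0$, whereas $E(b_k\mid A,c)=\pm1/2$.

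If the path ends at $Y$, put $Y=b_k$ and let $M$ be an independent sign. If it ends at $M$, put $M(a^*)=b_k$ and $Y=M$, and let $M(a)$ be an independent sign. In both cases $\gamma_0(c)=0$, while $I_c(Z)$ is $\{1/2\}$ or $\{-1/2\}$.

*Failure of (ii) when (i) holds.* Take a path from $M$ to $Y$ that is $d$-connecting given $Z\cup\{A\}$. Use uniform bits $b_i\in\{0,1\}$ in place of signs, and send each link to $Z$ or $A$. Let $A=a$ with probability $\frac12\prod 2^{-e_i}$, the product being over the links sent to $A$. Put $Y=b_k$ and $M(a^*)=1$, and let $M(a)$ be Bernoulli with mean $(1+b_0)/3$.

Given $Z=z$ and $A=a$, the bits have law proportional to $\prod_i\phi_i(b_{i-1}b_i)$, where each $\phi_i(e)$ is $1-e$, $e$ or $2^{-e}$. The associated $2\times2$ matrices have determinants $-1$, $0$ and $-1/2$. The covariance of two bits is the determinant of their joint probability matrix. Hence
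$$(-1)^k\,\mathrm{cov}(b_0,b_k\mid z,a)\ge0,$$
with strict inequality when all links seen in $z$ are zero. The same is therefore true of $(-1)^k\{E(Y\mid M=1,z,a)-E(Y\mid z,a)\}$.

Average over $r$ in the stratum where all links seen by $C$ are zero. The single point of $I_c(Z)$ then differs from $E(Y\mid a,c)$, which equals $\gamma_0(c)$ by (i).

*Failure of (iii) when (i) holds.* Suppose that a path in $\mathcal U_C$ from $M$ to $v\in D_Y^+$ avoids $Z$. Every collider of its walk is an ancestor of $\{A,M,Y\}\cup C$. By (i), any directed path from such a collider to $A$ meets $C$. We can therefore send each link to one of $M$, $Y$ and $C$.

Let every affected nondescendant of $M$ carry a copy of the exposure. Send $b_k$ from $v$ to $Y$ through $D_Y$, with these vertices transmitting it only under exposure $a$. Take the matching model in which $f$ is $b_0$ times the links sent to $M$, and $g$ is $b_k$ times the links sent to $Y$.

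The vector $Z(a^*)$ is a function of the links, so $I_c(Z)=\{1/2\}$. But $fg$ is the product of the links sent to $C$, so $\gamma_0(c)\in\{0,1\}$. The other half of (iii) follows by exchanging the roles of $M$ and $Y$ and transmitting $b_k$ only under $a^*$.

Finally, let $A$ have no parents and let $Z\subseteq O$. Condition (i) holds and (iii) implies (ii), so an invalid set violates (iii). Every link can now be sent to $M$ or $Y$, which gives $\gamma_0=1$ and $I(Z)=\{1/2\}$. ∎

**Proof of Corollary 1.** The graph $\mathcal U$ is a subgraph of $\mathcal U_C$, and every covariate in $\mathcal U$ belongs to $O$. Thus (i) and (iii) for any $Z$ imply them for $O$, and Lemma 2 applies. The converse is immediate. ∎

The same argument shows that, within $O$, supersets of valid sets are valid.

**Lemma 3.** *Let $Z$ and $Z'$ be valid. Suppose that both lie in $O$, or that both lie in $V_C$ and have unaffected part $C$. If the unaffected part of $Z$ is not valid and (1) fails, then some matching model has $I(Z)=[0,1]$ and $I(Z')=\{1/2\}$.*

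*Proof.* Write $C$ for the unaffected part of $Z$. We first show that $\partial_M(Z)$ contains an affected vertex. Otherwise $\Gamma_M(C)=\Gamma_M(Z)$. This component misses $D_Y^+$ and contains $D_M^+\setminus C$, so $C$ would satisfy (iii) and be valid. The same holds for $\partial_Y(Z)$.

Generate a fresh sign $\xi$ at an affected vertex of $\partial_M(Z)$ and send it to $M$. Generate another, $\eta$, at an affected vertex of $\partial_Y(Z)$ and send it to $Y$. Lemma 2 guarantees the directed paths, and neither passes through $C$.

By symmetry, suppose that $\Gamma_M(Z')\not\subseteq\Gamma_M(Z)$. There is then a path from $M$ inside $\Gamma_M(Z')$ whose last vertex is in $Z$ and whose other vertices are in $\Gamma_M(Z)$. Form its walk, and send a link to $M$ whenever its collider is an ancestor of $M$. Any other collider has a parent in $\Gamma_M(Z)$ and a directed path to $A$, $Y$ or $C$. That path must meet $Z$, and we send the link there.

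Let $\beta$ be $b_0$ times the links sent to $M$. It also equals $b_k$ times the remaining links, so it is a function of $Z$. Put $f=\beta\xi$ and $g=\eta$. Then $I(Z)=[0,1]$. The set $Z'$ carries only links, $\xi$ and $\eta$. Hence $f$ is uniform given $Z'$, and $I(Z')=\{1/2\}$. ∎

**Proof of Theorem 2.** Condition (i) holds by assumption. Suppose that a path from $M$ to $D_Y^+$ avoids $C\cup R_C$, and stop it at its first vertex in $D_Y^+$. Since some valid set has unaffected part $C$, the path contains an affected covariate. Let $v$ be the last one, so that $v$ reaches $D_Y^+$ past $E_C$.

The predecessor of $v$ is not in $D_Y^+$. A family containing both is therefore the family of a vertex outside $D_Y$, and lies in $B\cup D_M$. Hence $v\in D_M$ and $v\in R_C$, a contradiction. By symmetry and Lemma 2, $C\cup R_C$ is valid.

Let $Z$ be valid with unaffected part $C$, and put $Z_0=Z\cap V_C$. No vertex of $R_C$ lies in $\Gamma_M(Z_0)$, since its path to $D_Y^+$ would then lie there too. Similarly, none lies in $\Gamma_Y(Z_0)$. By Lemma 2, conditioning also on $R_C$ changes neither regression on $Z_0$. The tower property and Lemma 1 give $I_c(C\cup R_C)\subseteq I_c(Z_0)$, and (4) completes (a).

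If (1) holds, then $Z$ misses $\Gamma_M(Z')$ and $\Gamma_Y(Z')$, and the same argument gives $I_c(Z)\subseteq I_c(Z')$. Lemma 3 proves the rest of (b). ∎

**Proof of Corollary 2.** Witnesses belong to $R_C$ by definition. The only vertices of $\mathcal U$ outside $E_C$ are $A$ and descendants of $M$ in $G$.

A vertex of $D_M\setminus D_Y$ has all its neighbors in $D_M^+$. A path from it past $E_C$ can therefore continue only to $M$, and never reaches $D_Y^+$. A vertex of $D_Y\setminus D_M$ has all its neighbors in $D_Y^+$. Such a path from it can continue only through proper descendants of $M$ in $G$, and never reaches $D_M^+$. ∎

**Lemma 4.** *Let $Z\subseteq O$ be valid. If $\rho$ is admissible and does not depend on the vertices of $\Gamma_M(Z)\cup\Gamma_Y(Z)$, then under $q=q_0\rho$,*
$$E_q(\pi_O^T\mu_O)=E_q(\pi_Z^T\mu_Z)\in I(Z).$$

*Proof.* Put $X=O\cap\Gamma_M(Z)$. Within the ancestral set $B\cup D_Y$, a family meeting $\Gamma_M(Z)$ must be that of a vertex of $B$, by (iii). In the moral graph of this set, $C$ therefore separates $B\cap\Gamma_M(Z)$ from everything else. It follows that $\mathrm{pr}(n\mid a,c)$ does not depend on $X$.

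Write $q=q_0(c,l)\,\mathrm{pr}(n\mid a,c)\,\rho$. Only the first factor involves $X$. By Lemma 2, averaging $\pi_O$ over $X$ given the other coordinates yields $\pi_Z$.

The vector $\mu_O$ depends only on $\partial_Y(O)\subseteq\Gamma_Y(Z)\cup Z$, which misses $X$. Thus $E_q(\pi_O^T\mu_O)=E_q(\pi_Z^T\mu_O)$. Averaging over $O\cap\Gamma_Y(Z)$ in the same way replaces $\mu_O$ by $\mu_Z$.

By admissibility and (i), $\pi_Z$ and $\mu_Z$ have the required laws given $C$. Their coupling extends to a coupling of the two copies of $R$, so the value lies in $I(Z)$. ∎

**Proof of Theorem 3.** For a valid $Z\subseteq O$, no vertex of $\Gamma_M(Z)$ reaches $D_Y^+\cup\{A\}$ past $O$. Hence $\Gamma_M(Z)\subseteq\Gamma_M^\circ$.

This inclusion is attained by $Z_M=O\setminus\Gamma_M^\circ$. Every outside neighbor of $\Gamma_M^\circ$ is in $O$, since otherwise the adjacent vertex of $\Gamma_M^\circ$ would also have been deleted. So $\Gamma_M(Z_M)=\Gamma_M^\circ$. A path from $Y$ or $A$ that avoids $Z_M$ cannot enter $\Gamma_M^\circ$, and therefore avoids $O$. Applied to $Y$, this gives $\Gamma_Y(Z_M)=\Gamma_Y(O)$ and hence (iii). Applied to a path from $A$, before its first affected vertex, it gives (i). Thus $Z_M$ is valid. The same statements hold with $M$ and $Y$ exchanged.

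*Necessity.* Let $Z$ be narrowest. By Lemma 3, its components are $\Gamma_M^\circ$ and $\Gamma_Y^\circ$. Thus $Z\subseteq Z^\circ$, which proves (a), and the two sets have the same boundaries.

Suppose that (b) fails. By symmetry, there is a path, $d$-connecting given $C^\circ$, from an affected vertex of $\partial_M(Z)$ to a vertex of $C_O\setminus C^\circ$. Send its links to $C^\circ$, and send $f=b_0$ from its first vertex to $M$. Let $g$ be a fresh sign sent to $Y$ from an affected vertex of $\partial_Y(Z)$.

Both signs are functions of $Z$ and are uniform given $C\subseteq C^\circ$, so $I(Z)=[0,1]$. But $f=b_k\prod_ie_i$ is a function of $C_O$, so $I(O)=\{1/2\}$. This contradicts the choice of $Z$.

*Sufficiency.* Let $R_M$ and $R_Y$ be the affected parts of $\partial_M(Z^\circ)$ and $\partial_Y(Z^\circ)$. Each point of $I(Z^\circ)$ arises from a coupling of $R_M(a^*)$ and $R_Y(a)$ given $C^\circ$. Let $\rho$ be its density relative to the conditionally independent coupling.

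By (i) and (b), the two marginal laws given $C^\circ$ equal those given $C_O$. Thus $\rho$ is admissible and $q_0\rho$ reproduces the coupling. It depends only on $Z^\circ$, which misses both components of every valid $Z\subseteq O$. Lemma 4, applied to $Z^\circ$ and then to $Z$, places the point in $I(Z)$. ∎

**Proof of Theorem 4.** Let $q(c,l,n)$ be the true cross-world law. It has the margins of $q_0$, and $\gamma_0=E_q(\pi_O^T\mu_O)$ by (3).

We use the district factorization of Tian and Pearl (2002). A vertex outside $O$ appears in (2) only in factors of its own district. Summing out these vertices gives $q=\prod_\Delta q_\Delta$, where $q_\Delta$ involves only members of the district $\Delta$ and their parents. Factorizing the laws of $B\cup D_M$, $B\cup D_Y$ and $B$ in the same way gives
$$q(c,l)=\prod_\Delta q_\Delta^M,\qquad q(c,n)=\prod_\Delta q_\Delta^Y,\qquad q(c)=\prod_\Delta q_\Delta^B .$$
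Consequently
$$\frac q{q_0}=\prod_\Delta\frac{q_\Delta\,q_\Delta^B}{q_\Delta^M\,q_\Delta^Y}.\tag{5}$$
If $\Delta$ misses $D_Y$, then $q_\Delta=q_\Delta^M$ and $q_\Delta^Y=q_\Delta^B$, so its factor is one. The same is true if it misses $D_M$. Hence $q/q_0$ depends only on $T$, and $\gamma_0\in I^\dagger$.

For the inclusion, by Lemma 4 it suffices to show that each $x\in T$ reaches both $D_M^+$ and $D_Y^+$ past $O$. Let $x$ be a member or parent of the recanting district $\Delta$. If $\Delta$ is a single covariate, then $x\in D_M^+\cap D_Y^+$.

Otherwise every member of $\Delta\cap O$ has a parent in $\Delta\setminus O$. Since parents of a common child are adjacent in $\mathcal U$, the set $\Delta\setminus O$ is connected there and contains a neighbor of $x$. It also meets both $D_M^+$ and $D_Y^+$, as required.

Now let each recanting district be a single covariate, and put $W=D_M\cap D_Y$. All parents of $W$ lie in $O$. The functions $\rho$ defining $I^\dagger$ are exactly the density ratios of couplings of $W(a^*)$ and $W(a)$ given their unaffected parents.

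Replace the last product in (2) by such a coupling. The two single-world margins are unchanged. Treating $W$ as one district in (5) shows that the new law of $(c,l,n)$ is $q_0\rho$. The new factor involves only $D_M^+\cap D_Y^+$, so the proof of Lemma 2 applies to the new law. Applied to $O$, it shows that the resulting value of $\gamma_0$ is $\sum q_0\rho\,\pi_O^T\mu_O$. Applied to $Z\cap V_C$, together with (4), it places that value in $I(Z)$ for every valid $Z$.

If $W$ is one vertex, it has no affected parent, so $A\to W$ is an edge of $G$. For each value of its other parents, draw the pair of responses from the chosen coupling. This defines a structural equation with the same conditional probabilities. Every point of $I^\dagger$ is therefore attained by a model with the same observed distribution. ∎

**Proof of Theorem 5.** We reduce from unsatisfiability, adapting the construction of paths with forbidden pairs of Gabow et al. (1976). Take a formula in conjunctive normal form with clauses $1,\dots,s$.

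Start with $A\to R\to M\to Y$, $A\to M$ and $R\to Y$. Add hidden roots $U,P,H_0,\dots,H_s$, a hidden root $Q_v$ for each Boolean variable $v$, and edges $U\to M$ and $H_0\to R$. Then add these covariates:

- literal vertices $v^+$, with parents $P,Q_v$, and $v^-$, with parents $Q_v,H_0$;
- for each literal $\ell$ of clause $i$, a vertex $K_{i\ell}$ with parents $H_{i-1},H_i,\ell$;
- a vertex $X$ with parents $U,P$, and a vertex $X'$ with parents $X,H_s$.

By Theorem 1, $Z$ is valid exactly when $R\in Z$ and $H_0\notin\Gamma_M(Z)$. We show that a narrowest set exists exactly when the formula is unsatisfiable.

*Satisfiable formulas.* Let $Z$ be valid. Suppose first that it contains $X$ or $X'$. Copy a uniform sign $U$ to both, let $R$ carry fresh signs $\xi,\eta$, and put $f=U\xi$ and $g=\eta$. Then $I(Z)=[0,1]$ and $I(\{R\})=\{1/2\}$.

Suppose instead that $Z$ contains neither. Fix a satisfying assignment. Let $Z'$ contain $R$, $X$, $X'$, the true literals, and one $K_{i\ell}$ with true $\ell$ for each clause. Its component $\Gamma_M(Z')$ consists of $M$, $U$, $P$ and the $Q_v$ with $v$ true, so $Z'$ is valid.

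Make the $H_i$ independent uniform signs. Set each chosen $K_{i\ell}=H_{i-1}H_i$, and put $X'=H_s$, $R=(H_0,\eta)$, $f=H_0$ and $g=\eta$. Then $I(Z)=[0,1]$ and $I(Z')=\{1/2\}$. In neither case is $Z$ narrowest.

*Unsatisfiable formulas.* Let $Z_1$ contain all covariates except $X$ and $X'$. It is valid, and for each of its subsets containing $R$, both regressions depend on $R$ alone.

Take any valid $Z=C\cup\{R\}$. In $\mathcal U_C$, let $J$ be the component of $H_0$ among the hidden vertices, and let $C_1$ be the set of unaffected covariates adjacent to $J$. Validity implies that $J\cup C_1$ misses $\Gamma_M(Z)$. Separation in the moral graph of the unaffected vertices gives
$$H_0\perp\!\!\!\perp C\mid C_1,\qquad U\perp\!\!\!\perp(H_0,C_1)\mid C.\tag{6}$$

We claim that $C_1\subseteq Z_1$. If $X\in V_C$, then $U,P\in\Gamma_M(Z)$. Thus $X$ or $X'$ can belong to $C_1$ only if $X'\in C$ and $H_s\in J$. The latter requires some $K_{i\ell}\in C$ for every clause. By unsatisfiability, the corresponding literals include a pair $v^+,v^-$, both in $V_C$. Then $M,U,P,Q_v,H_0$ is a path in $\mathcal U_C$ avoiding $Z$, which contradicts validity. This proves the claim.

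Averaging couplings over strata gives $I(Z_1)\subseteq I(C_1\cup\{R\})$. Take couplings for the latter set. Generate the unaffected vertices from their true law, and then draw $(R^*,R)$ from the coupling given $C_1$. By the first part of (6), this pair also has the required margins given $C$. Consider
$$E\big\{\mathrm{pr}(M=\cdot\mid U,R^*,a^*)^T\mu_{\{R\}}(R)\big\}.$$
No vertex of $C_1$ descends from the root $U$, so $U\perp\!\!\!\perp C_1$ and this expectation is the objective value for $C_1\cup\{R\}$. By the second part of (6), it is also the objective value for $Z$. Hence $I(Z_1)\subseteq I(Z)$, and $Z_1$ is narrowest. ∎
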